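# Output-Error Identification without Projection: Norm-Limited SPSA with Isotropic Perturbations and Vanishing Dither on Long Data Records

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether limiting the update of simultaneous perturbation stochastic approximation (SPSA) can replace the projection onto stable models in output-error identification of single-input single-output linear systems. The perturbations are uniform in a ball, the update limit $d$ is below a constant depending only on the model order $n\ge2$, and the results concern sufficiently long data records. We first show that, from almost every initial model and with a small perturbation size, a stable model is reached in $O(d^{-2+1/n})$ iterations. Next, for a stable plant with a white input, a vanishing dither in the simulator, and a rapidly decreasing perturbation size, we prove that the long-record limits of the iterates eventually remain stable with probability one, from every initial model. Finally, we prove that these limits converge to the true transfer function for almost every stable plant of order at most $n$. No positive-real condition is imposed, and the number of iterations for a given accuracy does not grow with the record length.

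**Keywords:** simultaneous perturbation stochastic approximation, clipping, system identification, global convergence

## 1 Introduction

SPSA [1] minimizes a function from two of its values per iteration. Its norm-limited version, introduced in [2] and analyzed by Tanaka, Azuma and Sugie [3], can be written as

$$x_{k+1}=x_k-\mathrm{sat}_d\!\left(a_k\frac{J(x_k+c_kr_k)-J(x_k-c_kr_k)}{2c_k}\right)r_k, \tag{1}$$

where $r_k$ is a random vector and $\mathrm{sat}_d$ truncates to $[-d,d]$. In [3], this algorithm fits a dynamical model to 1000 data points, a task on which the standard algorithm blows up. The convergence theorem of [3] does not explain this success, since it assumes that the iterates return infinitely often to a compact part of the domain of attraction.

The cause of the blow-up is familiar. At an unstable model, the simulation error over $N$ data points is exponentially large in $N$. The same effect motivated gradient clipping for recurrent networks [4]. The usual theory of clipping [5] assumes $\|\nabla^2J\|\le L_0+L_1\|\nabla J\|$ and takes steps of order $1/L_1$. Already for $J(x)=x^{2N}$, this requires $L_1$ of order $N$ unless $L_0$ is exponentially large. General stabilization results for SPSA use resets [6] or a globally Lipschitz gradient [7].

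In identification, the usual remedies are a projection onto stable models or a positive-real condition on the plant [8]. Hardt, Ma and Recht [9] use both to prove polynomial convergence rates for stochastic gradient descent. They also report experiments with clipping in place of the projection. For a white input and a sufficient model order, Söderström and Stoica [10] showed that the limiting criterion has no false minima among stable models. This does not give global convergence. The iterates may start outside the stability region, or reach its boundary through a pole–zero cancellation; the algorithm of [11] changes the model order in the latter case.

In this paper, we prove that the update limit can replace the projection, without a positive-real condition. We make two changes to the setting of [3]: the perturbation is isotropic, and the simulator contains a dither of arbitrarily small, vanishing variance. First, we illustrate the difficulties by two examples. Next, we bound the time needed to reach a stable model and prove that the iterates eventually stay stable. Finally, we prove convergence to the true system for a white input and almost every stable plant of at most the model order. Throughout, the record length tends to infinity before the iteration number does. Unlike [9], we obtain no polynomial bound on the total cost.

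There are three key ideas.

- (a) The vector field that scales all poles by a common factor is the gradient of a quadratic function of the parameters.
- (b) This quadratic function, corrected near multiple poles, is a Lyapunov function for (1) wherever the model is unstable or has a large response.
- (c) A winding-number argument locates the nearly stationary points of the dithered criterion, including those close to the stability boundary.

Pole scaling also underlies the discount annealing of [12], where it is part of the algorithm. Here it appears only in the proof. The dither acts as a regularizer against degenerate models, in a similar spirit to the regularizer used for filter design in [13].

**Notation:** The Euclidean norm and inner product are $\|x\|$ and $x\cdot y$. For a real power series $G(w)=\sum_{t\ge1}g_tw^t$, we write

$$\|G\|^2=\sum_t g_t^2,\qquad \|G\|_1=\sum_t|g_t|,\qquad \|G\|_{\mathcal D}^2=\sum_t t\,g_t^2 .$$

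The inner product of $L^2$ on the unit circle is $\langle\cdot,\cdot\rangle$. For a polynomial $P$ of formal degree $m$, we put $P^*(w)=w^mP(1/w)$. Positive constants $C_n$ depend only on $n$, while constants $C$ may also depend on the plant, the initial point and the design parameters. Both may change from line to line.

## 2 SPSA for Output-Error Identification

### 2.1 Criterion on Long Records

Given an input $u$ and a measured output $\hat y$, consider the model

$$y(t)=-\sum_{i=1}^nf_iy(t-i)+\sum_{i=1}^nb_iu(t-i)+\sqrt\mu\,v(t-1),$$

where $n\ge2$, the parameter is $x=(f,b)\in\mathbf R^{2n}$, and all signals vanish for $t<0$. The dither $v$ is a fixed sequence used only in the simulator. The criterion is

$$J^N_\mu(x)=\frac1N\sum_{t=1}^N(\hat y(t)-y(t))^2 .$$

For $\mu=0$ this is the ordinary output error. Define

$$F=1+\sum_{i=1}^nf_iw^i,\quad B=\sum_{i=1}^nb_iw^i,\quad G=\frac BF=\sum_t g_tw^t,\quad H=\frac wF=\sum_t h_tw^t .$$

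Put $p=F^*$ and $q=B^*$, with formal degree $n$. The roots $z_1,\dots,z_n$ of the monic polynomial $p$ are the poles of the model. Let $\rho(x)=\max_j|z_j|$. We call $x$ *stable* if $\rho(x)<1$, and for such $x$ we set

$$J_\mu(x)=\|G-G_0\|^2+\mu\|H\|^2 .$$

Here $G_0$ is the plant in the following condition.

**(C1)** $\hat y=G_0u+e$, where $G_0=B_0/F_0$ is a stable model of the above form, of some order $n_0$. As $N\to\infty$, the sample autocorrelations of $u$ and $v$ tend to 1 at lag zero and to 0 at every other lag. The sample cross-correlations of $u,v,e$ tend to 0 at every lag, and the sample mean of $e^2$ has a finite limit $\sigma_e^2$.

For instance, (C1) holds w.p.1 if $u,v,e$ are independent and centered, $u$ and $v$ are i.i.d. with unit variance, and $e$ is stationary with finite variance.

**Lemma 1** *Suppose that $u,v,\hat y$ grow at most polynomially and $u\not\equiv0$. Fix $\mu\ge0$.*

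*(a) For almost every $x$ with $\rho(x)>1$, $x^N\to x$ implies $J^N_\mu(x^N)^{1/(2N)}\to\rho(x)$.*

*(b) Under (C1), $J^N_\mu\to J_\mu+\sigma_e^2$ locally uniformly on the stable set.*

*(c) For every $x$, the set of $r$ with $\rho(x+r)=\rho(x-r)>1$ has measure zero.*

The proof is in Appendix A. Note that (C1) implies the hypotheses on $u,v,\hat y$.

### 2.2 Unstable and Stalled Solutions

**Example 1** Remove the saturation from (1). By Lemma 1(a), for almost every pair of unstable probe points, the update is exponentially large in $N$. So no gain chosen independently of $N$ keeps even this one step bounded. □

With the saturation, such a step has the size $d\|r_k\|$. For small $c_k$ it becomes

$$\bar x_{k+1}=\bar x_k-d\,\mathrm{sgn}(\nabla\rho(\bar x_k)\cdot r_k)\,r_k . \tag{2}$$

The function $\rho$ is not smooth where dominant poles have equal moduli, and it is not Lipschitz at multiple dominant poles. The law of $r_k$ then matters.

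**Example 2** Let $n=3$, and let $r_k$ have independent Bernoulli $\pm1$ entries, as in [3]. At $p(z)=z^3+27$, the moduli of the real pole and of the complex pair agree. Their gradients in $f$ are proportional to $(9,-3,1)$ and $(-4.5,1.5,1)$. In both vectors, the first entry outweighs the other two together. So the sign in (2) is $\pm r_{k1}$ near this point, wherever $\rho$ is differentiable.

Thus $f_1$ tracks the surface on which the moduli agree, while $f_2$ and $f_3$ perform unbiased random walks. It takes order $d^{-2}$ steps just to leave a fixed small neighborhood. □

## 3 Norm-Limited SPSA and Its Stability

We run (1) for $k=k_0,k_0+1,\dots$, where $k_0\ge1$, from a given point $x_{\rm in}$. At step $k$ we use $J=J^N_{\mu_k}$. The iterates are denoted by $x_k^N$. The algorithm never computes a pole or tests stability. We use the following conditions.

**(C2)** The $r_k$ are i.i.d. and uniform in the unit ball of $\mathbf R^{2n}$, and $0<d\le d_0(n)$, where $d_0(n)\in(0,1)$ is the constant in Lemma 3 below.

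**(C3)** $a_k=ak^{-\alpha}$, $c_k=ck^{-\gamma}$ and $\mu_k=\bar\mu k^{-\beta}$, where $a,c>0$, $0<\bar\mu\le1$, and

$$0<12n\beta<\min\{\alpha,\ 1-\alpha,\ \alpha+4\gamma-1\}.$$

The first result needs neither a plant model nor the dither.

**Theorem 1** *Assume (C2). Let $u,v,\hat y$ grow at most polynomially, with $u\not\equiv0$, and let $a_k>0$ and $\mu_k\ge0$ be arbitrary. Then, for almost every $x_{\rm in}$ and every $K\ge1$,*

$$\limsup_{\sup_kc_k\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(\text{none of }x^N_{k_0},\dots,x^N_{k_0+K}\text{ is stable}\big)\le\frac{C_n(1+\|x_{\rm in}\|^2)}{K\,d^{\,2-1/n}} .$$

For the second result, write $J_k=J_{\mu_k}$.

**Theorem 2** *Assume (C1)–(C3). Then $x_k=\lim_{N\to\infty}x_k^N$ exists w.p.1 for every $k$. Let $\mathcal G$ be the event that the sequence $x_k$ is bounded, that $x_k$ is stable for all large $k$, and that over these $k$,*

$$J_k(x_k)\ \text{converges},\qquad\sum_ka_k\|\nabla J_k(x_k)\|^2<\infty .$$

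*(a) There is a constant $\gamma_0(n)$ such that, if $\gamma\ge\gamma_0(n)$, then $\mathbb P(\mathcal G)=1$ for every $x_{\rm in}$ and $k_0$.*

*(b) For every $\gamma$ allowed by (C3) and almost every $x_{\rm in}$, $\mathbb P(\mathcal G)\to1$ as $k_0\to\infty$.*

In (a), no design parameter depends on the plant, the initial point or the record length. Part (b) includes the exponents $\alpha=0.602$ and $\gamma=0.101$ used in [3]. The order $n_0$ may exceed $n$ in both parts.

### 3.1 A Lyapunov Function

Consider the real vectors $f$ for which $p$ has a root on the unit circle, or two distinct non-conjugate roots of equal modulus. They form a semialgebraic set with empty interior, so some nonzero real polynomial vanishes on them. Multiply this polynomial by the discriminant of $p$, call the product $P$, and let $\Sigma\subset\mathbf C^n$ be its complex zero set. Define

$$\Delta(x)=\min\{1,\mathrm{dist}(f,\Sigma)\}.$$

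There is a $\chi=\chi(n)>0$ such that, for every ball $\mathbf B\subset\mathbf R^{2n}$ of radius $\sigma\le1$,

$$\mathrm{vol}\{x\in\mathbf B:\Delta(x)\le\eta\}\le C_n(\eta/\sigma)^\chi\,\mathrm{vol}\,\mathbf B. \tag{3}$$

Indeed, by equivalence of norms on polynomials, $\|\nabla P\|\le C_n\sigma^{-1}\sup_{\mathbf B}|P|$ on the concentric complex ball of radius $2\sigma$. Hence $\Delta\le\eta<\sigma$ implies $|P|\le C_n(\eta/\sigma)\sup_{\mathbf B}|P|$. The Remez inequality [14] states that the set $\{|P|\le\epsilon\sup_{\mathbf B}|P|\}$ occupies at most a fraction $C_n\epsilon^{1/\deg P}$ of $\mathbf B$. This gives (3).

Next, define

$$D=\mathrm{diag}(1,\dots,n,1,\dots,n),\qquad E_\mu(x)=\|G\|_{\mathcal D}^2+\mu\|H\|_{\mathcal D}^2,$$

$$M=2\big(\|G_0\|_{\mathcal D}^2+\|G_0\|_1^2+1\big).$$

**Lemma 2** *There is a $\kappa=\kappa(n)>0$ with the following properties.*

*(a) If $\rho(x)>1$ and $\Delta(x)>0$, then $Dx\cdot\nabla\rho=\rho\ge\kappa\Delta^{1-1/n}\|\nabla\rho\|$.*

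*(b) If $x$ is stable, $0\le\mu\le1$ and $E_\mu(x)\ge M$, then $Dx\cdot\nabla J_\mu\ge E_\mu/2\ge\kappa\Delta^{1-1/n}\|\nabla J_\mu\|$.*

**Proof:** We first show that, if $\Delta>0$, then

$$\|\nabla z_j\|\le C_n\max(1,|z_j|)\,\Delta^{1/n-1}. \tag{4}$$

The roots are holomorphic on the complex ball of radius $\Delta$ about $f$. Perturb $f$ by at most $\Delta/(\sqrt n(20n)^n)$, and put $\epsilon=\Delta^{1/n}/(20n)$. A perturbed root $\zeta$ satisfies $|p(\zeta)|\le\epsilon^n\max(1,|\zeta|)^n$. It therefore lies in one of the discs $|\zeta-z_i|\le2\epsilon\max(1,|z_i|)$. By continuity, the branch through $z_j$ stays in one component of the union of these $n$ discs. That component has diameter at most $C_n\epsilon\max(1,|z_j|)$, and Cauchy's estimate gives (4).

(a) The map $x\mapsto e^{sD}x$ multiplies every pole by $e^s$. So $Dx\cdot\nabla\rho=\rho$, and (4) gives the inequality.

(b) The same map multiplies $g_t$ by $e^{ts}$ and $h_t$ by $e^{(t-1)s}$. Let $g^0_t$ be the coefficients of $G_0$. Since $h_1=1$, every stable $x$ satisfies

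$$Dx\cdot\nabla J_\mu=2\sum_tt\,g_t(g_t-g_t^0)+2\mu\sum_t(t-1)h_t^2\ \ge\ E_\mu-M/2 . \tag{5}$$

This proves the first inequality. For the second, we may assume $\Delta>0$. Differentiating $\log F=\sum_j\log(1-z_jw)$ in $f_1$ gives

$$H=-\sum_j\frac{\partial z_j}{\partial f_1}\,\frac w{1-z_jw}.$$

So $\sup_t|h_t|\le C_n\Delta^{1/n-1}$ by (4).

We also use an estimate of Boyd and Doyle [15]. The Hankel matrix $(g_{i+j-1})$ has rank at most $n$ and Hilbert–Schmidt norm $\|G\|_{\mathcal D}$. Its diagonal and superdiagonal together contain all the $g_t$, and the $\ell^1$ norm of each is at most the trace norm. Thus $\|G\|_1\le2\sqrt n\|G\|_{\mathcal D}$, and likewise for $H$.

Finally,

$$\partial_{b_i}G=w^i/F,\qquad\partial_{f_i}G=-Gw^i/F,\qquad\partial_{f_i}H=-Hw^i/F. \tag{6}$$

Hence each partial derivative of $J_\mu$ is bounded in absolute value by

$$2\sup_t|h_t|\Big[(\|G\|_1+\|G_0\|_1)(\|G\|_1+1)+\mu\|H\|_1^2\Big]\le C_n\Delta^{1/n-1}(E_\mu+M).$$

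This proves (b). □

For a unit vector $\nu$ and $s\in(0,\infty]$, define the *ideal step*

$$x^+=x-\mathrm{sat}_d(s\,\nu\cdot r)\,r,\qquad\sigma=\min(s,d),\qquad\omega=Dx\cdot\nu, \tag{7}$$

where $r$ is uniform in the unit ball. For $s=\infty$, the scalar factor means $d\,\mathrm{sgn}(\nu\cdot r)$. Put

$$\theta=2-\frac1n,\qquad\lambda=\frac\kappa{8n+8},\qquad W(x)=\frac12\,x\cdot Dx-\lambda\Delta(x)^\theta .$$

**Lemma 3** *There are $\chi'(n)>0$ and $d_0(n)\in(0,1)$ such that, for $d\le d_0(n)$,*

$$\mathbb P(\Delta(x^+)\le\eta)\le C_n(\eta/\sigma)^{\chi'}. \tag{8}$$

*If, in addition, $\omega\ge\kappa\Delta(x)^{1-1/n}$, then*

$$\mathbb E\,W(x^+)\le W(x)-(\sigma^\theta+\sigma\omega)/C_n . \tag{9}$$

**Proof:** Let $\phi(t)=\mathrm{sat}_d(st)$. Then $\sigma t\le\phi(t)\le\sigma$ for $0<t\le1$. The map $r\mapsto\phi(\nu\cdot r)r$ is even and takes values in the ball of radius $\sigma$. On $\{\nu\cdot r\ge\tau\}$ it is injective, with Jacobian at least $(\sigma\tau)^{2n}$. By (3), the left side of (8) is at most $C_n\tau+C_n\tau^{-2n}(\eta/\sigma)^\chi$. Optimizing over $\tau$ gives (8).

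By rotational symmetry, $\mathbb E[\phi(\nu\cdot r)r]$ is a multiple of $\nu$. The factor is at least $\sigma\,\mathbb E(\nu\cdot r)^2=\sigma/(2n+2)$. So the quadratic part of $W$ has expected increment at most

$$-\frac{\sigma\omega}{2n+2}+n\sigma^2 .$$

By (8), we can choose $\epsilon=\epsilon(n)\le1$ with $\mathbb P(\Delta(x^+)\ge\epsilon\sigma)\ge1/2$. There are two cases.

If $\Delta(x)<\epsilon\sigma/4$, then $\mathbb E\,\Delta(x^+)^\theta-\Delta(x)^\theta\ge(\epsilon\sigma)^\theta/4$.

If $\Delta(x)\ge\epsilon\sigma/4$, then $\sigma\omega\ge\sigma^\theta/C_n$. Moreover, since $\Delta$ is 1-Lipschitz and $t^\theta$ is convex,

$$\lambda\big(\Delta(x)^\theta-\Delta(x^+)^\theta\big)\le2\lambda\sigma\Delta(x)^{1-1/n}\le\frac{\sigma\omega}{4n+4}.$$

In both cases, the expected increment of $W$ is at most $-(\sigma^\theta+\sigma\omega)/C_n+n\sigma^2$. Since $\sigma^2\le d^{1/n}\sigma^\theta$, the last term is absorbed if $d_0(n)$ is small enough. □

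### 3.2 Proofs of the Theorems

**Proof of Theorem 1:** Suppose $\Delta(x_{\rm in})>0$. Run (2) from $x_{\rm in}$, and let $T$ be the number of steps until a stable point is reached. Each step is $\pm dr_k$, so w.p.1 all these points have $\Delta>0$. Each step is also of the form (7), with $\nu=\nabla\rho/\|\nabla\rho\|$ and $\sigma=d$. Lemmas 2(a) and 3, together with $W\ge-\lambda$, give

$$\mathbb E\,T\le C_n(1+\|x_{\rm in}\|^2)\,d^{-\theta}. \tag{10}$$

W.p.1, $\nabla\rho(\bar x_k)\cdot r_k\ne0$ at each of the $T$ steps. Hence there is a random $\bar c>0$ with the following property. If $\sup_kc_k<\bar c$, then both probes $\bar x_k\pm c_kr_k$ have $\rho>1$ at these steps, and the difference of their values of $\rho$ has the sign in (2).

The probes have conditional densities, so Lemma 1(a) applies to them w.p.1. On the event $\{\sup_kc_k<\bar c\}$, it follows that $x_k^N=\bar x_k$ for $k\le k_0+T$ and all large $N$. Markov's inequality and (10) complete the proof. □

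**Proof of Theorem 2:** Let $\mathbf K_k=\{x:\rho(x)<1,\ E_{\mu_k}(x)\le M\}$, and note that $J_k\le3M$ on $\mathbf K_k$. We prove three facts.

(i) The limits $x_k$ exist. If both probes $x_k\pm c_kr_k$ are stable, then $x_{k+1}$ is given by (1) with $J=J_k$. Otherwise,

$$x_{k+1}=x_k-d\,\mathrm{sgn}\big(\rho(x_k+c_kr_k)-\rho(x_k-c_kr_k)\big)r_k ,$$

and the sign is nonzero w.p.1.

(ii) For each $M'$ there is a $K'$, independent of $k_0$ and $x_{\rm in}$, with the following property. W.p.1, if $x_k$ is stable and $J_k(x_k)\le M'$ for some $k\ge K'$, then $\mathcal G$ occurs.

(iii) If $\gamma\ge\gamma_0(n)$, then $x_k\in\mathbf K_k$ infinitely often w.p.1.

Part (a) follows from (ii) and (iii). For (b), the preceding proof shows that $x_k$ follows (2) up to its first stable point, with probability tending to one as $k_0\to\infty$. The law of that point does not depend on $k_0$, and $J_k\le\|G-G_0\|^2+\|H\|^2$. So (b) follows from (ii) with a large $M'$.

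*Proof of (i).* We use induction on $k$. Given the past, each probe has a density. So w.p.1 neither probe has $\rho=1$ or belongs to the null set in Lemma 1(a), and there is no tie of the kind in Lemma 1(c). If both probes are stable, Lemma 1(b) applies. Otherwise, the measured difference tends to $+\infty$ or $-\infty$, according to which probe has the larger $\rho$.

*Proof of (ii).* We use two elementary bounds for stable $x$. Since $|F/(1-z_jw)|\le2^{n-1}$ on the unit circle,

$$\|H\|^2\ge\frac{4^{1-n}}{1-\rho^2}. \tag{11}$$

Next, if $\rho\le1-\eta$, then $|F|\ge\eta^n$ on the closed unit disc. Hence all points within distance $\eta^n/(2n)$ of $x$ are stable, and there

$$\|\nabla^jJ_k\|\le C(1+\|b\|)^2\eta^{-5n}\qquad(j=1,2,3). \tag{12}$$

Suppose $J_k(x_k)\le M'+1$. Then $\|x_k\|\le C$, because $|F|\le2^n$ on the circle and $B=FG$. Also, $1-\rho(x_k)\ge\mu_k/C$ by (11). So the derivatives in (12) are bounded by $\Lambda_k=Ck^{5n\beta}$ within distance $1/\Lambda_k$ of $x_k$. These constants do not depend on $k_0$ or $x_{\rm in}$.

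By (C3), $c_k\Lambda_k\to0$ holds when $\gamma>5n\beta$. In general we need only that the probes lie in the larger ball of radius $\mu_k^n/C$ on which (12) holds, and this follows from $\gamma>3n\beta$. Condition (C3) also gives $a_k\Lambda_k^2\to0$. So, for large $k$, the difference quotient equals $\nabla J_k(x_k)\cdot r_k$ up to an error of at most $\Lambda_kc_k^2$. The step is unsaturated and shorter than $1/\Lambda_k$. Taylor's formula and $J_{k+1}\le J_k$ give

$$J_{k+1}(x_{k+1})\le J_k(x_k)-\frac{a_k}4\big(\nabla J_k(x_k)\cdot r_k\big)^2+a_k\Lambda_k^2c_k^4 . \tag{13}$$

The last terms are summable by (C3). Choose $K'$ so that the above estimates hold and these terms sum to at most 1 over $k\ge K'$. By induction, the iterates then stay stable, with $J_k(x_k)\le M'+1$. Inequality (13) shows that $J_k(x_k)$ converges. Taking conditional expectations in (13) gives $\sum_ka_k\|\nabla J_k(x_k)\|^2<\infty$ w.p.1.

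*Proof of (iii).* We have $\|x_k\|\le Ck$. Fix $L=L(n)\ge4$ with $(L-2)\chi'\ge2$. Call $x_k$ *regular* if

$$\rho(x_k)\le1-k^{-L},\qquad\text{or}\qquad\rho(x_k)>1\ \text{ and }\ \Delta(x_k)\ge k^{-L}.$$

An irregular point has $\Delta\le C_nk^{-L}$. When $1-k^{-L}<\rho\le1$, this is seen by scaling the poles by $1/\rho$. We take $\gamma_0(n)=10nL$ and consider only large $k$.

*Regular points outside $\mathbf K_k$.* We compare $x_{k+1}$ with an ideal step $x^+$ that uses the same $r_k$.

If $x_k$ is stable, take $\nu=\nabla J_k/\|\nabla J_k\|$ and $s=a_k\|\nabla J_k\|$. Lemma 2(b) gives $Dx_k\cdot\nabla J_k\ge1$. Hence $\sigma\ge k^{-2}/C$, and either $\sigma=d$ or $\sigma\omega\ge a_k$. By (12),

$$\|x_{k+1}-x^+\|\le Ck^{2+5nL}c_k^2\le k^{-L}.$$

If $\rho(x_k)>1$, take $\nu=\nabla\rho/\|\nabla\rho\|$ and $s=\infty$. Lemma 2(a) gives $\|\nabla\rho\|\ge1/(Ck)$. Within distance $k^{-L}/2$ of $x_k$, the function $\rho$ exceeds 1 and is the modulus of a single root. That root is holomorphic and bounded by $Ck$ on the complex ball of radius $k^{-L}$, so Cauchy's estimates give $\|\nabla^2\rho\|\le Ck^{2+2L}$. Therefore $x_{k+1}=x^+$, except with probability at most $Cc_kk^{3+2L}\le k^{-L}$.

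On the points concerned, $W$ has Lipschitz constant at most $Ck$. In both cases, Lemmas 2 and 3 thus give

$$\mathbb P(x_{k+1}\text{ is irregular}\mid x_k)\le Ck^{-2}, \tag{14}$$

$$\mathbb E(W(x_{k+1})\mid x_k)\le W(x_k)-\min(a_k,d^\theta)/C_n+Ck^{-2}. \tag{15}$$

*Irregular points.* We show that the step is $\pm dr_k$ with probability $1-o(1)$, uniformly over irregular $x_k$. Put

$$x_\pm=x_k\pm c_kr,\qquad S(r)=a_k\frac{J_k(x_+)-J_k(x_-)}{2c_k}.$$

Let $\mathbf O$ be the set of $r$ in the unit ball for which both probes are stable and $|S(r)|<d$. By (i), it suffices to show that $\mathrm{vol}\,\mathbf O\to0$.

On the stable set, $J_k$ is a rational function of bounded degree, since it is obtained by solving a Lyapunov equation. Along any coordinate line, $S$ is therefore constant or takes each value a bounded number of times. This gives

$$\int_{\mathbf O}\|\nabla S\|\,dr\le C. \tag{16}$$

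For $r\in\mathbf O$, the $1/n$-Hölder continuity of roots gives $1-\rho(x_\pm)\le k^{-L}+C_nc_k^{1/n}\le2k^{-L}$. So $E_{\mu_k}(x_\pm)\ge k^{L-1}/C$ by (11).

By (3), $\Delta(x_\pm)\ge c_k^{1+1/n}$ outside a set of $r$ of volume $o(1)$. For the remaining $r\in\mathbf O$, Lemma 2(b) gives

$$Dx_k\cdot\nabla J_k(x_\pm)\ge Dx_\pm\cdot\nabla J_k(x_\pm)-nc_k\|\nabla J_k(x_\pm)\|\ge\Big(\frac12-C_nc_k^{1/n^2}\Big)E_{\mu_k}(x_\pm).$$

Since $\nabla S=\frac{a_k}2(\nabla J_k(x_+)+\nabla J_k(x_-))$, we obtain $\|\nabla S\|\ge k^{L-3}/C$ there. Together with (16), this proves $\mathrm{vol}\,\mathbf O\to0$.

By (3), both points $x_k\pm dr_k$ are regular at time $k+1$ with probability $1-o(1)$. Consequently, for irregular $x_k$,

$$\mathbb P(x_{k+1}\text{ is regular}\mid x_k)\ge1/2. \tag{17}$$

*Conclusion of (iii).* Consider the event that $x_k\notin\mathbf K_k$ for all large $k$. By (17), regular points occur infinitely often w.p.1. By (14) and the Borel–Cantelli lemma, on this event all points are eventually regular.

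On the other hand, fix a large $K$, and let $\tau$ be the first $k\ge K$ at which $x_k$ is irregular or lies in $\mathbf K_k$. By (15) and $W\ge-\lambda$,

$$\mathbb E\sum_{K\le k<\tau}\min(a_k,d^\theta)<\infty .$$

Since $\alpha<1$, we have $\tau<\infty$ w.p.1. This holds for every large $K$, so the event has probability zero. □

## 4 Application to Identification of the True System

We now assume $n_0\le n$ and determine the limit of the iterates. Put $p_0=F_0^*$ and $q_0=B_0^*$, with formal degree $n_0$.

Call the plant *exceptional* if, for some $0\le m<n_0$,

$$q_1p_0-q_0p_1=(p_1^*)^2U \tag{18}$$

holds with real polynomials such that:

- $p_1$ is monic of degree $m$, with all roots in the open unit disc;
- $\deg q_1<m$;
- $U\ne0$, $\deg U<n_0-m$, and $U$ has a zero on the unit circle.

Equation (18) is the classical interpolation condition for a stationary approximant of order $m$ (see [11]). So a plant is exceptional when such an approximant, or the zero model, matches it exactly at some frequency. No first-order plant is exceptional. A nonzero second-order plant is exceptional only if $q_0(1)q_0(-1)=0$.

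**Theorem 3** *For each stable denominator $F_0$, the numerators that give an exceptional plant have Lebesgue measure zero.*

*Assume (C1)–(C3), let $n_0\le n$, and let the plant be non-exceptional. Then, on the event $\mathcal G$ of Theorem 2, the transfer function of $x_k$ satisfies*

$$\lim_{k\to\infty}\|G_{x_k}-G_0\|=0 .$$

*If also $n_0=n$ and $p_0,q_0$ are coprime, then $x_k$ converges on $\mathcal G$ to the true parameter.*

*In particular, let $\gamma\ge\gamma_0(n)$. For every initial point and every $\epsilon>0$, there are $K$ and $N_0$ such that*

$$\mathbb P\big(x_K^N\text{ is stable and }\|G_{x^N_K}-G_0\|\le\epsilon\big)\ge1-\epsilon\qquad\text{for all }N\ge N_0 .$$

**Proof:** We proceed in five steps.

*(i) The exceptional set.* Fix $p_0$ and $m$. Fix also one of the finitely many possibilities for $\gcd(p_0,p_1)$, say of degree $j$. Then $p_1$ ranges over a set of dimension at most $m-j$.

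The common divisor is coprime to $p_1^*$, so it divides $U$. Having a zero on the unit circle is a condition of codimension at least one. Thus $U$ ranges over a set of dimension at most $n_0-m-j-1$.

Given $p_1$ and $U$, the solutions $(q_0,q_1)$ of (18) form an affine space of dimension $j$, if there are any. All these sets are semialgebraic. Hence the exceptional $q_0$ form a set of dimension at most $n_0-1$.

*(ii) A nearly stationary subsequence.* On $\mathcal G$, we have $\|\nabla J_k(x_k)\|\le k^{-(1-\alpha)/2}$ for infinitely many $k$. We work along these $k$ and omit the index.

The Gram matrix of $w/F,\dots,w^n/F$ is at least $4^{-n}I$. So replacing $b$ by the minimizer of $J_k(f,\cdot)$ moves it by $O(k^{-(1-\alpha)/2})$ and changes $J_k$ by $o(1)$. After this replacement, (11), (12) and $12n\beta<1-\alpha$ give

$$\nabla_bJ_\mu=0,\qquad\|\nabla_fJ_\mu\|=o(\mu^n),\qquad\min_{|w|=1}|F|\ge\mu^n/C. \tag{19}$$

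By (5), $E_\mu\le C$. Hence $\mu\|H\|^2\le\mu\sum_{t\le T}h_t^2+C/T$ for every $T$. Each $h_t$ is bounded on the stable set, so

$$\mu\|H\|^2\to0. \tag{20}$$

*(iii) Two polynomial identities.* Let $\mathbf V$ be the span of $w/F,\dots,w^n/F$. Let $\Phi$ be analytic on the closed disc, with $\Phi(0)=0$. Since $\bar F=w^{-n}p$ on the circle, the residue theorem shows that $\Phi\perp\mathbf V$ if and only if $\Phi/(wp)$ is analytic in the disc.

By (6), $\nabla_bJ_\mu=0$ means that $G-G_0\perp\mathbf V$. Thus $BF_0-B_0F=wpQ$ for a polynomial $Q$ of formal degree $n_0-1$. Reversing the coefficients gives

$$qp_0-q_0p=FQ^*. \tag{21}$$

On the circle we have $|G-G_0|=|Q/F_0|$ and $\bar G=q/p$.

Let $\Gamma$ be the part of the Fourier series of $|F|^{-2}$ with strictly positive frequencies. By the Yule–Walker equations, $\Gamma=wY/F$ with $\deg Y<n$. The coefficients of $Y$ are $O(\|H\|^2)$, and on the circle

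$$2\,\mathrm{Re}\,\Gamma=|F|^{-2}-\|H\|^2 .$$

By (6),

$$\partial_{f_i}J_\mu=-2\Big\langle\frac{wQq}{FF_0}+\mu\Gamma,\ \frac{w^i}F\Big\rangle .$$

Write the orthogonal projection of the first argument onto $\mathbf V$ as $wX/F$. By the Gram bound and (19), both $X$ and $X/F$ tend to zero uniformly on the circle. Subtracting this projection, we obtain a polynomial $R$ with

$$Qq+(\mu Y-X)F_0=pR. \tag{22}$$

*(iv) The winding number.* By (21) and (22),

$$\Omega:=\frac{wQQ^*}{F_0p_0}+\frac{w(\mu Y-X)}F=\frac{wp\,(Rp_0-Qq_0)}{FF_0p_0}.$$

Suppose that $\mathrm{Re}\,\Omega>0$ on the whole circle. Then the winding number of $\Omega$ is zero. However, in the last fraction the numerator has at least $n+1$ zeros in the disc, and the denominator has exactly $n_0\le n$. This contradicts the argument principle.

So $\mathrm{Re}\,\Omega\le0$ at some point of the circle. The first term of $\Omega$ equals $|Q/F_0|^2$ on the circle. Therefore, by (20),

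$$\min_{|w|=1}|Q/F_0|^2\le\frac\mu2\|H\|^2+\max_{|w|=1}|X/F|\longrightarrow0. \tag{23}$$

*(v) The limit.* Since $p$ is monic, the coefficients of $Q$ and $R$ are bounded. Pass to a subsequence along which all coefficients converge, and use the same letters for the limits. Then $p$ has its roots in the closed disc, (21) holds, and $Qq=pR$. By (23), $Q$ vanishes at some point of the circle.

Suppose $Q\ne0$. Let $\ell$ be the monic greatest common divisor of $p$ and $q$, and write $p=\ell p_1$, $q=\ell q_1$ and $m=\deg p_1$. The relation $Qq=pR$ gives $Q=p_1Z$, where $Z\neq0$ has formal degree $n_0-m-1\ge0$. Since $F=\ell^*p_1^*$, equation (21) becomes (18) with $U=\ell^*Z^*/\ell$.

This $U$ is a polynomial. Indeed, the zeros of $\ell$ on the circle cancel against those of $\ell^*$, and (18) shows that $U$ has no pole in the open disc. Moreover, $\deg U<n_0-m$, and $|U|=|Z|$ on the circle.

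If $p_1$ had a root on the circle, then $p_1^*$ would vanish there too. By (18), so would $q_1$, which contradicts coprimeness. So $p_1$ has all its roots in the open disc, and the zero of $Q$ on the circle is a zero of $U$. The plant is then exceptional, contrary to assumption.

Hence $Q=0$, and $\|G-G_0\|=\|Q/F_0\|\to0$ along the subsequence. Together with (20), this gives $\liminf_kJ_k(x_k)=0$. Since $J_k(x_k)$ converges on $\mathcal G$, its limit is zero.

Every limit point of $x_k$ now satisfies $qp_0=q_0p$. If $n_0=n$ and $p_0,q_0$ are coprime, this determines the parameter. The last assertion follows from Theorem 2(a), by first choosing $K$ and then using $x_K^N\to x_K$. □

## 5 Conclusion

For linear output-error identification on long records, a limit on the update can replace the projection onto stable models. The admissible limit depends only on the model order. With isotropic perturbations, a white input, a vanishing dither and the gains of Theorem 2(a), the method identifies almost every stable plant of at most the model order from any initial model.

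Several questions remain. We have not computed $d_0(n)$, and Theorem 3 gives no explicit bounds on $K$ and $N_0$. We do not know whether the dither or the exceptional set can be removed. The bilinear model in the numerical example of [3] also lies outside the present analysis.

## Appendix A: Proof of Lemma 1

(a) The bound $\limsup_NJ^N_\mu(x^N)^{1/(2N)}\le\rho(x)$ follows from the polynomial growth of the data.

For the lower bound, regard the signals as power series in $w$. Then $Fy=\varphi$, where $\varphi=Bu+\sqrt\mu\,wv$ is analytic in the open unit disc. Let $z$ be a pole with $|z|=\rho(x)$. The coefficient of $w^N$ in $\varphi/(1-zw)$ is

$$z^N\big(\varphi(1/z)+o(1)\big),$$

locally uniformly in $(b,z)$. This coefficient is also a linear combination of $y(N-n+1),\dots,y(N)$ with locally bounded coefficients, because $\varphi/(1-zw)=yF/(1-zw)$. By continuity of the roots, the lower bound follows whenever $\varphi(1/z)\ne0$.

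The series $u$ has at most countably many zeros in the disc, so $u(1/z)\ne0$ for almost every $f$. For such $f$, $\varphi(1/z)\ne0$ for almost every $b$.

(b) For impulse responses truncated at a fixed length, the assertion follows directly from (C1). On a compact set of stable models, the $\ell^1$ tails of $G$ and $H$ are uniformly small, as is the tail of $G_0$. By Young's inequality, their contribution to the root-mean-square error is small uniformly in $N$.

(c) The set is semialgebraic, so it suffices to show that it has empty interior. Suppose that $p+\psi$ and $p-\psi$ have dominant roots $z_+$ and $z_-$ of equal modulus greater than 1, for all $\psi$ in an open set of real polynomials of degree less than $n$. Choose $\psi$ in this set so that $\psi(0)\ne0$, and so that $p\pm\psi$ are coprime with coefficient vectors outside $\Sigma$.

If $n=2$ and both $z_\pm$ are nonreal, then $|z_\pm|^2=p(0)\pm\psi(0)$, a contradiction. Otherwise we may assume, by symmetry, that the real minimal polynomial $\pi$ of $z_+$ has degree less than $n$.

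Replace $\psi$ by $\psi+t\pi$ for small real $t$. The root $z_+$ does not move. So $z_-$ moves along the circle $|z|=|z_+|$, subject to $(p-\psi)(z_-)/\pi(z_-)=t$. The rational function $(p-\psi)/\pi$ is therefore real on an arc of that circle. By the reflection principle, its poles are symmetric with respect to the circle. But it has a pole at infinity and none at zero, a contradiction. □
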